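# Exactly Consistent Flow Maps for Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step generation of count data needs transition kernels that are cheap to sample and that agree under composition. Count Flow Map (Wei, 2026) uses finite mixtures of Poisson births and Binomial deaths and trains them toward such agreement. Here, we determine when exact agreement is possible. In every dimension, a birth–death process with positive, smoothly varying birth rates has $J$-component kernels of this form if and only if it is a Doob transform of independent infinite-server queues by a sum of $J$ exponentials. Every such process is a Schrödinger bridge with a closed-form flow map. The proof uses only the form of the births, so a richer model for deaths adds no exact flows. Two consequences for training follow. If the components share their first-order rates, as in the published parameterization, exact consistency forces the coordinates to evolve independently. The marginal flow of a signed-binomial bridge with positive birth rates and finite moments can be exact only if no count ever decreases. For independent couplings, we also give an explicit lower bound on the kernel error that holds for any number of components.

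## 1 Introduction

Flow maps shorten generation by learning transitions over finite time intervals (Boffi et al., 2025). For count data, Wei (2026) builds such a map on the birth–death dynamics of count-FM (Wei and Pearson, 2026). Each transition is a mixture of $J$ Poisson–Binomial laws whose parameters depend on the whole current state. Training asks one long transition to equal the composition of shorter ones. A composition, however, averages over infinitely many intermediate states, and it has no evident reason to be a $J$-component mixture again. This raises a basic question: *for which dynamics can the consistency condition hold?*

Earlier work provides examples and related characterizations. Light Schrödinger bridges obtain closed-form mixture kernels from mixture potentials, in continuous spaces (Korotin et al., 2024) and categorical ones (Carrasco et al., 2026). The Poisson–Föllmer process used by Shenfeld et al. (2026) is a pure-birth Schrödinger bridge. Lundberg characterized mixed Poisson processes among one-dimensional pure-birth processes through their rates or their binomial bridges (see Grandell, 1997), and Conforti and Léonard (2017) characterized when two random walks share their bridges. For categorical models, Hayakawa et al. (2025) and Ahmed et al. (2026) bound the error of product kernels and of their mixtures. To our knowledge, no earlier result recovers the dynamics from the Poisson–Binomial mixture form of the kernels alone.

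We answer the question for processes with positive birth rates, assuming no regularity of the mixture parameters. The sufficiency of our condition is the count analogue of the light Schrödinger bridge construction, and the main new result is its necessity. The contributions are the following:

- We classify the exactly consistent flows for every dimension and every $J$. The classification is unchanged if deaths may have an arbitrary joint law.
- We give their flow maps in closed form and show that tying the components to first order removes every flow with interacting coordinates.
- We determine which signed-binomial flows with positive birth rates are exact, and prove a second-order error bound that extra components cannot remove.

## 2 Method

This section states the classification, gives the resulting kernels, and draws the consequences for training and sampling. All proofs are in Appendix A.

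### 2.1 Exact Count Flow Maps

Let $\mathcal X=\mathbb N_0^d$, with standard basis $e_1,\dots,e_d$. Write $|x|=\sum_i x_i$ and $\xi^x=\prod_i\xi_i^{x_i}$, with $0^0=1$. A birth–death process on $[0,\tau]$ jumps from $x$ to $x+e_i$ at rate $\lambda_i(x,t)$ and to $x-e_i$ at rate $\mu_i(x,t)$. Its transition family is denoted by $P_{s,t}$.

**Assumption A.** Each $\lambda_i(x,\cdot)$ is positive and $C^1$. Each $\mu_i(x,\cdot)$ is nonnegative and continuous, and vanishes if $x_i=0$. The process is nonexplosive.

Let $\mathcal M_J(x)$ be the set of laws obtained by drawing a label $j\in\{1,\dots,J\}$ with probability $w_j$ and returning

$$
Y=x-D+B,\qquad B_i\sim\operatorname{Poisson}(a_{j,i}),\qquad D_i\sim\operatorname{Binomial}(x_i,q_{j,i}),
\tag{1}
$$

with all variables independent given $j$. These are the kernels of Wei (2026).

We also use a larger class $\mathcal B_J(x)$. Given the label, $B$ is as in (1) and independent of $D$, but $D$ may have *any* joint law on $\{k:0\le k\le x\}$. We write $\mathcal B_\infty(x)$ when the label may range over an arbitrary probability space.

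Under regularity conditions, a family with the given infinitesimal rates that satisfies $K_{s,t}=K_{s,u}K_{u,t}$ must equal $P_{s,t}$ (Wei, 2026, Proposition 1). We therefore call the process **$J$-exact** if $P_{s,t}(\cdot\mid x)\in\mathcal M_J(x)$ for all $x$ and $s\le t$. The parameters $w,a,q$ may depend arbitrarily on $(x,s,t)$.

The basic example consists of independent infinite-server queues, with birth rates $b_i(t)$ and death rates $x_i\gamma_i(t)$. Its kernel $R_{s,t}$ is (1) with one component, $q_i=1-\sigma_i(s,t)$ and $a_i=A_i(s,t)$, where

$$
\sigma_i(s,t)=\exp\Big(-\int_s^t\gamma_i(u)\,du\Big),\qquad A_i(s,t)=\int_s^t b_i(u)\,\sigma_i(u,t)\,du .
\tag{2}
$$

**Proposition 1 (Characterization of exact flows).** *Under Assumption A, the following are equivalent for every $d\ge1$ and $J\ge1$.*

*(a) The process is $J$-exact.*

*(b) For some $\delta>0$, $P_{s,t}(\cdot\mid x)\in\mathcal B_J(x)$ for all $x$ whenever $0<t-s<\delta$.*

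*(c) There are continuous queue rates $b_i>0$, $\gamma_i\ge0$ and an everywhere positive function $h_\tau(x)=\sum_{j=1}^Jc_j\xi_j^x$, with $c_j\ge0$ and $\xi_j\in[0,\infty)^d$, such that*

$$
P_{s,t}(y\mid x)=R_{s,t}(y\mid x)\,\frac{h_t(y)}{h_s(x)},\qquad h_t=R_{t,\tau}h_\tau .
\tag{3}
$$

Thus, once births follow a finite Poisson mixture, consistency forces deaths to be Binomial and conditionally independent.

The proof splits the backward equation into one equation per Poisson component, each for a polynomial. Its three leading layers of coefficients determine the birth rates, the total jump rate, and the death rates.

### 2.2 Transition kernel in closed form

For data as in Proposition 1(c), set

$$
\xi_{j,i}(t)=1+\sigma_i(t,\tau)(\xi_{j,i}-1),\qquad
c_j(t)=c_j\exp\Big\{\sum_iA_i(t,\tau)(\xi_{j,i}-1)\Big\}.
$$

**Proposition 2 (Closed-form flow map).** *For any such data, $h_t(x)=\sum_jc_j(t)\xi_j(t)^x$, and (3) defines a compositionally consistent family of kernels (1) with*

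$$
w_j(x,s)=\frac{c_j(s)\xi_j(s)^x}{h_s(x)},\qquad
a_{j,i}=A_i(s,t)\,\xi_{j,i}(t),\qquad
q_{j,i}=\frac{1-\sigma_i(s,t)}{\xi_{j,i}(s)},
\tag{4}
$$

*where $0/0=0$. Its rates are*

$$
\lambda_i(x,t)=b_i(t)\sum_jw_j(x,t)\xi_{j,i}(t),\qquad
\mu_i(x,t)=\frac{x_i\,b_i(t)\gamma_i(t)}{\lambda_i(x-e_i,t)}\quad(x_i\ge1).
\tag{5}
$$

*For any source with finite mean, the process is the Schrödinger bridge of the queues. That is, it uniquely minimizes relative entropy to the queue path law among path laws with its two endpoint marginals.*

The state enters (4) only through the weights, which are a softmax of affine functions of $x$. The birth means and death probabilities do not depend on $x$.

The components in (4) generally have different first-order rates. The parameterization of Wei (2026, Appendix A.2) instead gives every component the same first-order birth rate:

$$
a_{j,i}(x,s,s+\Delta)=\Delta\,\lambda_i(x,s)+o(\Delta)\qquad\text{for every }j.
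\tag{6}
$$

**Proposition 3 (Tied components).** *Suppose that Assumption A holds and that the process is $J$-exact with parameters satisfying (6). Then it consists of independent infinite-server queues.*

An exactly consistent tied model therefore gains nothing from $J>1$, and it sends every product source to a product law. Requiring (6) only for the weighted average $\sum_jw_ja_{j,i}$, and likewise for deaths, admits the interacting flows (4).

### 2.3 Training objective

**Signed-binomial flows.** Let $(X_0,X_1)\sim\pi$. In the signed-binomial bridge, coordinate $i$ makes $|X_1^{(i)}-X_0^{(i)}|$ unit moves toward $X_1^{(i)}$, at independent uniform times in $[0,1]$. Diagonal rate matching is minimized by the marginal rates (Wei and Pearson, 2026)

$$
\lambda_i^\star(x,t)=\frac{\mathbb E[(X_1^{(i)}-x_i)_+\mid X_t=x]}{1-t},\qquad
\mu_i^\star(x,t)=\frac{\mathbb E[(x_i-X_1^{(i)})_+\mid X_t=x]}{1-t}.
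$$

Optimal rate matching and exact consistency can hold together only if these rates are exact.

**Proposition 4 (Exact signed-binomial flows).** *Suppose that $\pi$ has finite moments of all orders, and that $\mathbb P(X_t=x)>0$ and $\lambda_i^\star(x,t)>0$ for all $x$, $i$ and $t\in(0,1)$. Suppose that for some finite $J$ and some $0<t_0<t_1<1$, all kernels of the marginal flow within $[t_0,t_1]$ lie in the classes $\mathcal B_J(x)$. Then $X_1\ge X_0$ coordinatewise almost surely, and for all $t\in(0,1)$,*

$$
\lambda_i^\star(x,t)=\frac{\phi_t(x+e_i)}{\phi_t(x)},\qquad
\phi_t(x)=\sum_{j=1}^Jc_je^{-t|\xi_j|}\xi_j^x ,
\tag{7}
$$

*for some $c_j\ge0$ and $\xi_j\in[0,\infty)^d$.*

*Conversely, if $\phi_0>0$, the pure-birth process (7) is $J$-exact. For any source with $p_0(0)>0$, it is the marginal flow of the coupling that draws $j$ with probability proportional to $c_j\xi_j^{X_0}$ and adds independent $\operatorname{Poisson}(\xi_{j,i})$ counts to $X_0$.*

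The positivity hypotheses hold whenever $\pi(0,y)>0$ for all $y$. If such a coupling ever decreases a count, exactness fails on every time interval.

The failure leaves a positive gap, because $\mathcal B_J(x)$ is closed in total variation (TV). Indeed, along a convergent sequence, components with diverging means must lose their weight, and the remaining parameters stay in a compact set.

**Finite-time error.** When a birth rate decreases with its own count, the gap is explicit and does not depend on $J$.

**Proposition 5 (Second-order lower bound).** *Under Assumption A, for every $x$ and $s<\tau$,*

$$
\liminf_{\Delta\downarrow0}\ \inf_{\rho\in\mathcal B_\infty(x)}
\frac{D_{\rm TV}\big(\rho,P_{s,s+\Delta}(\cdot\mid x)\big)}{\Delta^2}
\ge\Gamma(x,s):=\frac12\sum_i\lambda_i(x,s)\big[\lambda_i(x,s)-\lambda_i(x+e_i,s)\big]_+ .
$$

*Let $\pi=p_0\otimes p_1$ satisfy the moment and positivity hypotheses of Proposition 4, with $p_0$ positive at $x$ and at every $x+e_i$. Then its marginal flow has*

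$$
\lim_{s\downarrow0}\Gamma(x,s)=\frac12\sum_i\mathbb E\big[(X_1^{(i)}-x_i)_+\big]\,\mathbb P\big(X_1^{(i)}>x_i\big).
\tag{8}
$$

### 2.4 Sample generation

An exact flow is sampled in one step by drawing $j\sim w(X_0,0)$ and applying (1) with the parameters (4). This takes $O(Jd)$ arithmetic operations and $2d+1$ random draws. Every inference partition gives the same output law.

From the source $\delta_0$, the reachable targets are precisely the fully supported mixtures of at most $J$ product Poisson laws. To reach weights $w_j$ and means $a_j$, take $b_i=1/\tau$, $\gamma_i=0$, $\xi_j=a_j$ and $c_j=w_je^{-|a_j|}$. This special case is the Poisson–Föllmer process.

## 3 Examples

**An interacting exact flow.** Take $b_i=\gamma_i=1$ and $h_\tau(x)=1+2^{|x|}$. Let $\theta_t=e^{t-\tau}$, and let $w(x,t)$ be the logistic function evaluated at $d(1-\theta_t)+|x|\log(1+\theta_t)$. Then

$$
\lambda_i(x,t)=1+\theta_t\,w(x,t),\qquad
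\mu_i(x,t)=x_i\Big(1-\frac{\theta_t\,w(x,t)}{1+\theta_t}\Big).
$$

Births and deaths both depend on every coordinate. The process is $2$-exact, but by Proposition 3 no tied model represents it, whatever its number of components.

**Vanishing birth rates.** Every pure-death kernel lies in $\mathcal B_1(x)$. With $d=1$, $\mu(2)=1$ and $\mu(1)=0$, the kernel from $x=2$ has support $\{1,2\}$, which no Poisson–Binomial mixture at $x=2$ has. Positivity therefore cannot simply be dropped from Proposition 1.

**Infinite mixtures.** Let $d=1$, $\lambda(x)=x+1$ and $\mu(x)=x$. Over a time $\Delta$, this classical branching process with immigration has generating function

$$
\frac1{1+\Delta(1-z)}\left(\frac{\Delta}{1+\Delta}+\frac1{1+\Delta}\cdot\frac{z}{1+\Delta(1-z)}\right)^x .
$$

Its kernel keeps $S\sim\operatorname{Binomial}(x,1/(1+\Delta))$ counts and adds a Poisson variable whose mean is Gamma with shape $S+1$ and scale $\Delta$. Hence it lies in $\mathcal B_\infty(x)$. However, $\mu(x)\lambda(x-1)=x^2$, while this product is linear in $x$ for every Doob transform of a queue. Finiteness of the mixture is thus essential in Proposition 1(b).

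## 4 Application

The 2-D simulation of Wei (2026) uses the source $\operatorname{Unif}\{0,\dots,72\}^2$ and $\tau=0.995$. Its target is an equal mixture of Gamma–Poisson laws with means $(60,5)$, $(60,40)$ and concentrations $(160,80)$, $(160,140)$. Under the independent coupling, Proposition 4 excludes exactness for every finite $J$.

The target coordinates have means $60$ and $22.5$, and each is positive with probability above $0.996$. The limit (8) at $x=0$ therefore exceeds $41$.

Under a uniform short-time accuracy assumption, Wei (2026, Appendix A.6.3) bounds the worst-case kernel error by $2\eta_{\rm comp}\Delta^2$, where $\eta_{\rm comp}$ is the normalized midpoint residual. Any such model with exactly learned rates consequently has $\eta_{\rm comp}>20.5$, for every $J$ and every network. The resulting $L$-step bound $2\eta_{\rm comp}\tau^2/L$ exceeds one for all $L\le40$.

This does not conflict with the good one-step samples reported there, since a terminal marginal can be accurate when the kernels are not. It shows that worst-case consistency with the true rates cannot be what explains them.

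## 5 Conclusion

We classified the birth–death processes with positive birth rates whose flow maps are finite Poisson–Binomial mixtures. They are the Schrödinger bridges of independent queues whose terminal potential is a finite sum of exponentials.

Several questions remain open. First, we do not classify flows with vanishing birth rates, which optimal transport couplings can produce. Second, the flows with kernels in $\mathcal B_\infty(x)$ form a strictly larger class, which we have not determined. Third, our explicit error bound detects only decreasing birth rates, and we have no general stability version of Proposition 1. Finally, the lower bounds concern kernels and do not bound terminal error.

For model design, exact interacting flows require mixture components with different first-order rates. If births occur everywhere and counts must also decrease, they further require a different bridge or a different birth law. Changing only the death model is not enough.

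## Appendix A. Additional Method Details and Theory

Let $\Lambda=\sum_i(\lambda_i+\mu_i)$ be the total jump rate. We use Feller's construction of jump processes (Feinberg et al., 2014). The probability $P_{s,t}(y\mid x)$ is obtained by summing over finite paths from $x$ to $y$, and integrating over their jump times, the density

$$
\Big(\prod_{\text{jumps}}\text{jump rate}\Big)\exp\Big(-\int_s^t\Lambda(X_u,u)\,du\Big).
\tag{9}
$$

This is the minimal nonnegative solution of both Kolmogorov equations. The backward equation has finitely many terms with continuous coefficients, so $P_{s,t}(y\mid x)$ is $C^1$ in $s$.

From a fixed state, three or more jumps in time $\Delta$ have probability $O(\Delta^3)$. Hence

$$
\begin{aligned}
P_{s,s+\Delta}(x+e_i\mid x)&=\Delta\,\lambda_i(x,s)+o(\Delta),\\
P_{s,s+\Delta}(x+2e_i\mid x)&=\tfrac12\Delta^2\lambda_i(x,s)\lambda_i(x+e_i,s)+o(\Delta^2).
\end{aligned}
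\tag{10}
$$

### A.1 Proof of the characterization

In Proposition 1, (a) implies (b) by inclusion, and (c) implies (a) by Proposition 2. We assume (b) and prove (c).

Let $g_t(x)$ be the product of the birth rates at time $t$ along the increasing path from $0$ to $x$ that completes the coordinates in the order $1,\dots,d$. Define

$$
V_t(x)=\Lambda(x,t)+\partial_t\log g_t(x),\qquad
\chi_i(x,t)=\mu_i(x,t)\,\lambda_i(x-e_i,t),
\tag{11}
$$

with $\chi_i=0$ when $x_i=0$. These quantities correspond to the reciprocal characteristics of Conforti and Léonard (2017). We show that (b) forces them to have the same form as for independent queues.

#### A.1.1 Separation of the components

Fix $t\in(0,\tau]$ and let $s\in I=(\max\{0,t-\delta\},t)$. By (b), after merging labels with equal birth means,

$$
G_x(s,z):=\sum_yP_{s,t}(y\mid x)z^y=\sum_aF_{a,x}(z)\,e^{a\cdot z}.
$$

The sum runs over at most $J$ points $a\in[0,\infty)^d$, which may depend on $(x,s)$. The coefficient of $z^y$ in $F_{a,x}$ is

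$$
\mathbb P(\text{the birth mean is }a,\ B=0,\ D=x-y).
\tag{12}
$$

Thus $F_{a,x}$ has nonnegative coefficients and degree at most $x_i$ in $z_i$. The representation is unique, because the functions $z^ye^{a\cdot z}$ are linearly independent.

We claim that every $s_0$ in a dense open subset of $I$ has a neighborhood on which

$$
G_x(s,z)=\sum_{j=1}^nF_{j,x}(s,z)\,e^{a_j(s)\cdot z}\qquad\text{for all }x.
\tag{13}
$$

Here $n\le J$, the $a_j(s)$ are distinct and do not depend on $x$, the constants $F_{j,0}$ are positive, and everything is $C^1$ in $s$. We call such $s_0$ *regular*.

**The state $x=0$.** The numbers $y!\,P_{s,t}(y\mid0)$ are the moments of $\omega_s=\sum_aF_{a,0}\delta_a$. The number of atoms of $\omega_s$ equals the rank of its moment matrix on polynomials of degree at most $J-1$, since these interpolate any values at $J$ points. This rank is bounded and lower semicontinuous in $s$, so it is locally constant on a dense open set.

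Suppose it equals $n$ near $s_0$. Choose polynomials $\psi_1,\dots,\psi_n$ with $\psi_k(a_j(s_0))=\delta_{jk}$, and form the $C^1$ matrices

$$
H=\Big(\int\psi_k\psi_l\,d\omega_s\Big)_{k,l},\qquad
H_i=\Big(\int u_i\,\psi_k(u)\psi_l(u)\,\omega_s(du)\Big)_{k,l}.
$$

Near $s_0$ the matrix $H$ is invertible. Hence so is $\Psi=(\psi_k(a_j(s)))_{j,k}$, and

$$
H^{-1}H_i=\Psi^{-1}\operatorname{diag}(a_{1,i},\dots,a_{n,i})\,\Psi .
$$

Some fixed linear combination of these matrices has simple spectrum near $s_0$. Its eigenvectors, and therefore the atoms $a_j(s)$, can be chosen $C^1$.

**Regularity of the coefficients.** Suppose $G_x$ involves only these exponents. At any given $s$, linear independence provides an invertible square matrix of Taylor coefficients of the functions $z^ye^{a_j(s)\cdot z}$, $y\le x$. By Cramer's rule, the coefficients of each $F_{j,x}$ are then $C^1$.

**The other states.** We use induction on $|x|$. The backward equation reads

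$$
\sum_i\lambda_i(x,s)G_{x+e_i}=-\partial_sG_x+\Lambda(x,s)G_x-\sum_i\mu_i(x,s)G_{x-e_i}.
$$

By induction, the right side involves only the exponents $a_j(s)$. No exponent can cancel on the left, since $\lambda_i>0$ and all polynomial coefficients are nonnegative. Each $G_{x+e_i}$ therefore involves only the $a_j(s)$, which proves (13).

By linear independence, the backward equation now holds for each component separately. Dropping the index $j$ and writing $\alpha=-\partial_sa_j$, it becomes

$$
-\partial_sF_x+(\alpha\cdot z)F_x=\sum_i\lambda_i(x,s)F_{x+e_i}+\sum_i\mu_i(x,s)F_{x-e_i}-\Lambda(x,s)F_x .
\tag{14}
$$

#### A.1.2 Birth rates

Let $f(x)\in[0,1]$ be the coefficient of $z^x$ in $F_x$. The coefficient of $z^{x+e_i}$ in (14) gives

$$
\alpha_if(x)=\lambda_i(x,s)f(x+e_i),\qquad\text{and hence}\qquad f(x)g_s(x)=f(0)\,\alpha^x .
\tag{15}
$$

Since $f(0)>0$, we have $\alpha\in[0,\infty)^d$.

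Choose regular times $s_m\uparrow t$. For each fixed $x$,

$$
\mathbb P(B=D)=P_{s_m,t}(x\mid x)\longrightarrow1 .
$$

A Poisson law puts mass at most $e^{-1}$ on any positive integer, so $\mathbb P(B\ne D)\ge(1-e^{-1})\,\mathbb P(D\ne0)$. It follows that $\mathbb P(B=D=0)\to1$. By (12),

$$
\sum_jf_j(x)\to1,\quad\text{and all other coefficients of the }F_{j,x}\text{ tend to }0.
\tag{16}
$$

Summing (15) over the components gives $g_t(x)=\lim_m\sum_jf_j(0)\alpha_j^x$ for every $x$, where $\alpha_j=-\partial_sa_j$. Pass to a subsequence on which the number of components is constant, each weight converges, and each vector $\alpha_j$ either converges or tends to infinity in norm. A vector of the second kind contributes nothing to the limit, because the moments of the next degree are bounded. Thus

$$
g_t(x)=\int u^x\,\nu_t(du)
\tag{17}
$$

for a probability measure $\nu_t$ on $[0,\infty)^d$ with at most $J$ atoms.

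Let $\mathbf 1=(1,\dots,1)$. For each large $m$, select a component with $f(\mathbf 1)\ge1/(2J)$. Applying (15) at $\mathbf 1-e_i$ and at $\mathbf 1$ gives

$$
\frac{\lambda_i(\mathbf 1-e_i,s_m)}{2J}\le\alpha_i\le2J\,\lambda_i(\mathbf 1,s_m).
$$

The selected $\alpha_i$ are therefore bounded above and away from zero. For each fixed $x$, the same then holds for

$$
f(x)=f(\mathbf 1)\,\alpha^{x-\mathbf 1}\,g_{s_m}(\mathbf 1)/g_{s_m}(x).
$$

Substituting this into (15) and letting $m\to\infty$ yields

$$
\lambda_i(x,t)=\frac{g_t(x+e_i)}{g_t(x)} .
\tag{18}
$$

#### A.1.3 Total rate and death rates

For the selected component, all $\alpha_i$ remain positive in a neighborhood of $s_m$, and so does every $f(x)$. There we may set $N_x=F_x/f(x)$. By (16), $N_x\to z^x$ coefficientwise along $s_m$. Dividing (14) by $f(x)$ and using (15) gives

$$
-\partial_sN_x+(\alpha\cdot z)N_x=\sum_i\alpha_iN_{x+e_i}+\sum_i\frac{\chi_i(x,s)}{\alpha_i}N_{x-e_i}-U(x)N_x,
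\tag{19}
$$

where $U(x)=\Lambda(x,s)-\partial_s\log f(x)$. The function $\alpha_i=\lambda_i(0,s)f(e_i)/f(0)$ is $C^1$, so (15) also gives

$$
U(x)=V_s(x)-\partial_s\log f(0)-\sum_ix_i\,\partial_s\log\alpha_i .
\tag{20}
$$

Let $r_k(x)$ and $r_{ki}(x)$ be the coefficients of $z^{x-e_k}$ and $z^{x-e_k-e_i}$ in $N_x$. They are zero when an exponent is negative, and they tend to zero along $s_m$.

For $i\ne k$, the coefficient of $z^{x+e_i-e_k}$ in (19) gives $r_k(x+e_i)=r_k(x)$. Hence $r_k$ depends only on $x_k$. The coefficients of $z^x$ and of $z^{x-e_k}$ then give

$$
U(x)=\sum_i\alpha_i\big[r_i(x_i+1)-r_i(x_i)\big],
\tag{21}
$$

$$
\frac{\chi_k(x,s)}{\alpha_k}=-\partial_sr_k(x_k)+U(x)r_k(x_k)-\sum_i\alpha_i\big[r_{ki}(x+e_i)-r_{ki}(x)\big].
\tag{22}
$$

**Total rate.** By (21), $U(x)\to0$ along $s_m$. By (20), $V_t$ is then a pointwise limit of affine functions of $x$, so it is affine. Since $t\in(0,\tau]$ was arbitrary and $V_t(x)$ is continuous in $t$,

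$$
V_t(x)=v_0(t)+\sum_iv_i(t)x_i\qquad\text{for all }t\in[0,\tau],
\tag{23}
$$

with continuous coefficients.

**Death rates.** Return to the fixed $t$ and the times $s_m$. By (20) and (23), $U$ is exactly affine in $x$ for every $s$ near $s_m$. Taking $x=ne_k$ in (21) shows that $r_k(n+1)-r_k(n)$ is affine in $n$. As $r_k(0)=0$, the function $r_k$ lies in the span of $n$ and $n(n-1)$ for all these $s$. So does $\partial_sr_k$.

The last two terms of (22) vanish along $s_m$, and this two-dimensional span is closed under pointwise limits. Therefore

$$
\chi_k(x,t)=\kappa_k(t)\,x_k+\zeta_k(t)\,x_k(x_k-1).
\tag{24}
$$

The coefficients are continuous in $t$, and they are nonnegative because $\chi_k\ge0$.

**Removing the quadratic term.** By (18), the definition of $V_t$ can be written as

$$
\partial_tg_t(x)=V_t(x)g_t(x)-\sum_ig_t(x+e_i)-\sum_i\chi_i(x,t)g_t(x-e_i).
$$

Insert (17), (23) and (24). For every monomial $\psi(u)=u^x$, and hence for every polynomial,

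$$
\frac{d}{dt}\int\psi\,d\nu_t=\int\Big[(v_0-|u|)\psi+\sum_i(v_iu_i-\kappa_i)\,\partial_i\psi-\sum_i\zeta_iu_i\,\partial_i^2\psi\Big]d\nu_t .
$$

Fix $t_*\in(0,\tau)$ and take $\psi(u)=\prod_{u'}\|u-u'\|_2^2$, with the product over the distinct atoms $u'$ of $\nu_{t_*}$. The function $t\mapsto\int\psi\,d\nu_t$ is nonnegative and vanishes at $t_*$, so its derivative there is zero. At each atom, $\psi$ and $\nabla\psi$ vanish while $\partial_i^2\psi>0$. Hence

$$
\sum_i\zeta_i(t_*)\int u_i\,\partial_i^2\psi\,d\nu_{t_*}=0 .
$$

Each integral is positive, since $\int u_i\,d\nu_{t_*}=\lambda_i(0,t_*)>0$. Thus every $\zeta_i(t_*)$ vanishes. By continuity, $\chi_i(x,t)=\kappa_i(t)x_i$ on $[0,\tau]$.

#### A.1.4 Identification of the queues

Let $b_i$ solve $\dot b_i=v_ib_i-\kappa_i$ with $b_i(\tau)=1$. Since $\kappa_i\ge0$, the function $b_i(t)\exp(-\int_0^tv_i)$ is nonincreasing, so $b_i>0$ on $[0,\tau]$. Set

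$$
\gamma_i=\frac{\kappa_i}{b_i},\qquad
h_t(x)=g_t(x)\,b(t)^{-x}\exp\Big(\int_t^\tau\big(v_0(u)-|b(u)|\big)\,du\Big).
$$

Equations (11), (18) and (23), together with $\chi_i=\kappa_ix_i$, give

$$
\lambda_i=b_i\frac{h_t(x+e_i)}{h_t(x)},\qquad
\mu_i=x_i\gamma_i\frac{h_t(x-e_i)}{h_t(x)},\qquad
\Lambda=|b|+\gamma\cdot x-\partial_t\log h_t(x).
\tag{25}
$$

Substitute (25) into (9). Along any path from $x$ to $y$, the factors involving $h$ telescope to $h_t(y)/h_s(x)$. What remains is the path density of the queues. Hence

$$
P_{s,t}(y\mid x)=R_{s,t}(y\mid x)\,h_t(y)/h_s(x).
$$

Summing over $y$ and using nonexplosion gives $h_s=R_{s,\tau}h_\tau$. Finally, $h_\tau=g_\tau$ is a sum of at most $J$ exponentials by (17). This proves (c). ∎

### A.2 Closed form of the transition kernel

We prove Proposition 2. The queue kernel has generating function

$$
\sum_yR_{s,t}(y\mid x)z^y=\prod_i\big(1-\sigma_i(s,t)+\sigma_i(s,t)z_i\big)^{x_i}e^{A_i(s,t)(z_i-1)} .
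$$

Taking $t=\tau$ and $z=\xi_j$ gives the formula for $h_s$. From (2),

$$
\xi_{j,i}(s)=1-\sigma_i(s,t)+\sigma_i(s,t)\xi_{j,i}(t),\qquad
c_j(s)=c_j(t)\,e^{\sum_iA_i(s,t)(\xi_{j,i}(t)-1)} .
$$

Replacing $z_i$ by $\xi_{j,i}(t)z_i$ in the generating function therefore yields

$$
\sum_yR_{s,t}(y\mid x)\,c_j(t)\xi_j(t)^yz^y
=c_j(s)\xi_j(s)^x\prod_i\big(q_{j,i}+(1-q_{j,i})z_i\big)^{x_i}e^{a_{j,i}(z_i-1)} .
$$

Summing over $j$ and dividing by $h_s(x)$ proves (4). At $z=\mathbf 1$, the same identity gives

$$
P_{s,t}\,w_j(\cdot,t)=w_j(\cdot,s).
\tag{26}
$$

Consistency is inherited from $R$, since the intermediate factors $h_u$ cancel under composition. Differentiating (3) at $t=s$ gives the first two formulas of (25), which are equivalent to (5).

The bridge property follows by the standard argument (Léonard, 2014). Let $\mathbf P$ and $\mathbf R$ be the path laws of the process and of the queues from the same source, so that $d\mathbf P/d\mathbf R=h_\tau(X_\tau)/h_0(X_0)$. Since $h_\tau(\mathbf 1)>0$, some $\xi_j$ with $c_j>0$ has all coordinates positive. Hence $|\log h_t(x)|\le C(1+|x|)$.

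Both endpoint marginals have finite mean. Any path law $\mathbf Q$ with these marginals therefore satisfies

$$
D_{\rm KL}(\mathbf Q\Vert\mathbf R)=D_{\rm KL}(\mathbf Q\Vert\mathbf P)+D_{\rm KL}(\mathbf P\Vert\mathbf R),
$$

with the last term finite. ∎

### A.3 Tied components

We prove Proposition 3. By (6),

$$
P_{s,s+\Delta}(2e_i\mid0)=\tfrac12\Delta^2\lambda_i(0,s)^2+o(\Delta^2).
$$

Comparison with (10) gives $\lambda_i(e_i,s)=\lambda_i(0,s)$. By (17) and (18), this says

$$
\int u_i^2\,d\nu_s=\Big(\int u_i\,d\nu_s\Big)^2\qquad\text{for every }i .
$$

Thus $\nu_s$ is a point mass for each $s\in(0,\tau)$, and $\lambda_i(x,s)$ does not depend on $x$. Then $\mu_i(x,s)=x_i\kappa_i(s)/\lambda_i(0,s)$. By continuity, these are queue rates on all of $[0,\tau]$. ∎

### A.4 Signed-binomial flows

We prove Proposition 4. Write $p_t$ for the law of $X_t$ under the bridge.

**Regularity.** Fix $x$. Each of $p_t(x)$, $p_t(x)\lambda_i^\star(x,t)$ and $p_t(x)\mu_i^\star(x,t)$ is a $\pi$-average of terms $C\,t^k(1-t)^l$ with integers $k,l\ge0$. The factor $C$ is bounded by a polynomial in the endpoints. Indeed, an increasing coordinate at level $x_i$ has made at most $x_i$ moves, and a decreasing one has at most $x_i$ moves left.

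These series converge uniformly on $\{t\in\mathbb C:|t|\le1,\ |1-t|\le1\}$. The marginal rates are therefore analytic on $(0,1)$. Their means are constant in time:

$$
\mathbb E\,\lambda_i^\star(X_t,t)=\mathbb E\big(X_1^{(i)}-X_0^{(i)}\big)_+,\qquad
\mathbb E\,\mu_i^\star(X_t,t)=\mathbb E\big(X_0^{(i)}-X_1^{(i)}\big)_+ .
\tag{27}
$$

The laws $p_t$ solve the forward equation with these rates, so minimality gives $p_sP_{s,t}\le p_t$. By (27), the Markov process started from $p_s$ has a finite expected number of jumps. Since $p_s$ has full support, the process is nonexplosive from every state, and $p_sP_{s,t}=p_t$. Propositions 1 and 2 thus apply on $[t_0,t_1]$.

**No count decreases.** Suppose that $\mathbb P(X_1^{(i)}<X_0^{(i)})>0$. By (5) and (27), $\gamma_i>0$ on $[t_0,t_1]$. Hence $\xi_{j,i}(t)\ge1-\sigma_i(t,t_1)>0$ for $t<t_1$. Fix $t'\in(t_0,t_1)$. By (5), there are constants $0<m\le M$ with

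$$
m\le\lambda_i^\star(x,t)\le M,\qquad \mu_i^\star(x,t)\ge m\,x_i\qquad(x\in\mathcal X,\ t\in[t_0,t']).
$$

Let $T_t(n)=\mathbb P(X_t^{(i)}\ge n)$ and $Z=X_1^{(i)}-X_0^{(i)}$. The identity $(Z-k)\binom Zk=Z\binom{Z-1}k$ gives

$$
\mathbb E\big[\lambda_i^\star(X_t,t);\,X_t^{(i)}\ge n\big]
=\mathbb E\big[Z;\ Z\ge1,\ X_0^{(i)}+\operatorname{Binomial}(Z-1,t)\ge n\big].
$$

The right side is nondecreasing in $t$. Consequently $M\,T_t(n)\ge m\,T_{t_0}(n)$ on $[t_0,t']$.

Now count the downward jumps that coordinate $i$ of the bridge makes from levels at least $n$ during $[t_0,t']$. Their expected number is

$$
\int_{t_0}^{t'}\mathbb E\big[\mu_i^\star(X_t,t);\,X_t^{(i)}\ge n\big]\,dt\ \ge\ \varepsilon\,n\,T_{t_0}(n),
\qquad \varepsilon=\frac{m^2(t'-t_0)}{M}.
$$

Each bridge coordinate is monotone, so there are at most $(X_{t_0}^{(i)}-n+1)_+$ such jumps. This variable has mean $S(n)=\sum_{k\ge n}T_{t_0}(k)$, and so

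$$
S(n+1)=S(n)-T_{t_0}(n)\ge\Big(1-\frac1{\varepsilon n}\Big)S(n).
$$

Full support gives $S(n)>0$ for all $n$. Iterating yields $S(n)\ge c\,n^{-2/\varepsilon}$ for some $c>0$ and all large $n$. But $X_{t_0}^{(i)}\le\max\{X_0^{(i)},X_1^{(i)}\}$ has all moments finite, so $S(n)$ decays faster than every power. This contradiction shows that $X_1\ge X_0$ almost surely.

**Form of the rates.** We now have $\gamma\equiv0$, so $\xi_j(t)=\xi_j$ is constant. By (26), each $\mathbb E\,w_j(X_t,t)$ is constant. Equations (5) and (27) then force $b_i$ to be constant.

Replacing $\xi_{j,i}$ by $b_i\xi_{j,i}$ and rescaling $c_j$ gives (7) on $[t_0,t_1]$. Analyticity extends it to $(0,1)$.

**Converse.** The rates (7) are (5) with $b_i=1$ and $\gamma_i=0$, so they are $J$-exact. Under the stated coupling, given $j$ and $X_0$, the coordinates of $X_t-X_0$ are independent Poisson processes with rates $\xi_{j,i}$. Bayes' rule gives

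$$
\mathbb P(j\mid X_0,\ X_t=x)\ \propto\ c_j\xi_j^{X_0}\,e^{-t|\xi_j|}\xi_j^{x-X_0}=c_je^{-t|\xi_j|}\xi_j^x .
$$

Averaging $\xi_{j,i}$ under this posterior yields (7). ∎

### A.5 Second-order lower bound

We prove Proposition 5. Let $\rho\in\mathcal B_\infty(x)$. Given the label and $D=k$, the Poisson probabilities satisfy

$$
\mathbb P(B=k+e_i)^2=\frac{k_i+2}{k_i+1}\,\mathbb P(B=k)\,\mathbb P(B=k+2e_i)\le2\,\mathbb P(B=k+2e_i).
$$

Averaging and applying Jensen's inequality gives $\rho(x+e_i)^2\le2\rho(x+2e_i)$.

If the limit inferior is infinite, there is nothing to prove. Otherwise, take laws $\rho_\Delta$ that attain it along a sequence $\Delta\downarrow0$. Their errors are $O(\Delta^2)$, so (10) gives $\rho_\Delta(x+e_i)=\Delta\lambda_i(x,s)+o(\Delta)$. Hence

$$
\rho_\Delta(x+2e_i)\ge\tfrac12\Delta^2\lambda_i(x,s)^2-o(\Delta^2).
$$

The TV distance is at least

$$
\sum_i\big[\rho_\Delta(x+2e_i)-P_{s,s+\Delta}(x+2e_i\mid x)\big]_+ ,
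$$

and the bound follows from (10).

For the independent coupling, the uniform convergence in Appendix A.4 gives $\lambda_i^\star(x,s)\to\mathbb E(X_1^{(i)}-x_i)_+$ as $s\downarrow0$, whenever $p_0(x)>0$. The limits at $x$ and at $x+e_i$ differ by $\mathbb P(X_1^{(i)}>x_i)$, which proves (8). ∎
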